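# Mergeable Model Explanations: An Information Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Model explanations are reported over features, such as tokens, whose boundaries are a matter of convention. Patel, Strobel and Zick characterize the Banzhaf interaction index (BII) by four axioms, one of which says that scores add when two features are merged. One might hope to improve on BII by reporting richer objects than numbers, or by combining them with a rule other than addition.

We determine exactly how much can be gained. We assume only that an explanation ignores the names of features, and that the explanation of a merged feature is *some* function of the explanations of its two parts. For binary classifiers, every such explanation of a feature is a function of its Banzhaf value, the prediction and the number of features. We identify the most informative such explanation for every interaction order and every set of model outputs. The proof builds a reversible computer out of merges and renamings.

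We also show that the merging requirement has no slack. Extending it to two simultaneous merges leaves only explanations that restate the prediction, while giving the merge rule one more input admits explanations other than BII.

## 1 Introduction

People affected by an automated decision are often shown which features, and which groups of features, drove it. What counts as a feature is usually settled by a preprocessing step. A sentiment model may receive the same review in either of these forms:

> `| The | plot | isn't | dull |`
>
> `| The | plot | is | n't | dull |`

A user who sees both explanations will expect them to be related. Patel, Strobel and Zick [2020] express this expectation through *generalized 2-efficiency*: the score of "isn't" must be the sum of the scores of "is" and "n't", and likewise for its interactions with other words. They prove that this axiom, together with symmetry, monotonicity and a normalization, singles out the Banzhaf interaction index.

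Their axiom combines three decisions. The explanation of a word is determined by the explanations of its parts, each explanation is one real number, and the numbers are added. Only the first is needed for the two parsings to be consistent. We could report several indices at once, a histogram of marginal effects, or a sentence of text, and combine two reports in any way we like. It is natural to expect that this freedom allows much more informative explanations.

We show that for a feature of a binary classifier it allows nothing beyond the Banzhaf value and the prediction itself.

### 1.1 Our Contributions

We study explanations with values in an arbitrary set, subject to symmetry and *merge determinacy*. The latter asks only that a merge rule exist. We do not assume linearity, continuity, monotonicity or a dummy axiom.

Our main result (Theorem 1) identifies the most informative explanation with these two properties. It consists of the prediction and the BII values of certain indicator games, which record the model's outputs on a coalition and on its complement. For binary classifiers it reduces to the prediction and BII at every odd order. At even orders exactly one more index appears.

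Second, we show that addition can be removed from the theorem of Patel et al. Symmetry, monotonicity and merge determinacy characterize the increasing transformations of BII (Theorem 2). A version for individual features holds within monotone classifiers, that is, simple voting games (Theorem 4).

Third, we show that no informative explanation in our class can follow two merges performed at once (Theorem 3). Appendix B gives examples showing that the hypotheses of Theorem 1 are needed.

### 1.2 Related Work

**Merging Axioms for Cooperative Games:** Lehrer [1988] characterizes the value of Banzhaf [1965] through the merging of two players. Nowak [1997] replaces linearity by the marginality condition of Young [1985]. Casajus [2011] extends Nowak's result to simple games, and Casajus [2012] removes symmetry from these characterizations. All of these results concern real payoffs and compare the merged player's payoff with a sum. Replacing a prescribed operation by an unknown one is a classical theme in functional equations [Aczél, 1966]. We know of no earlier characterization of the Banzhaf value that leaves the merge rule unspecified.

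**Feature Interactions:** Grabisch and Roubens [1999] axiomatize BII. The closest work to ours is Patel et al. [2020], whose setting we adopt. Tsai et al. [2023] use the same additive axiom to select Faith-Banzhaf among least-squares indices. Rymarski et al. [2026] discuss how token fragmentation affects Banzhaf-type explanations in practice. Bilodeau et al. [2022] prove impossibility results of a different kind, for attributions that are complete and linear.

**Reversible Computation:** Our proof borrows two known ideas: the universality of controlled swaps for conservative logic [Fredkin and Toffoli, 1982], and the use of commutators to compute conjunctions [Barrington, 1989]. We prove the versions that we need.

## 2 Preliminaries

We write $S\cup ij$ for $S\cup\{i,j\}$. Let $N$ be a finite set of $n$ features. A model $f$, a point of interest $\vec x$ and a baseline $\vec x'$ define the game
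$$v(T)=f(\vec x_T,\vec x'_{N\setminus T})-f(\vec x').$$
Thus $v(N)$ is the prediction relative to the baseline. For a set $\Lambda\subseteq\mathbb R$ containing $0$, a *$\Lambda$-game* is any map $v:2^N\to\Lambda$ with $v(\emptyset)=0$. A binary classifier whose baseline is labeled $0$ gives $\Lambda=\{0,1\}$.

The *reduced game* $v_{[ij]}$ replaces $i$ and $j$ by one feature $[ij]$, so that a coalition contains both or neither. For disjoint $S$ and $T$, let
$$m_S(T,v)=\sum_{L\subseteq S}(-1)^{|S\setminus L|}v(T\cup L).$$
The BII of a set $S$ of size $k\ge1$ is
$$\beta^v(S)=2^{k-n}\sum_{T\subseteq N\setminus S}m_S(T,v)=2^{k-n}\sum_{T\subseteq N}(-1)^{|S\setminus T|}v(T).\tag{1}$$
We call $k$ the *order*, and we use (1) also for set functions that do not vanish at $\emptyset$. For $S\subseteq N\setminus ij$, BII satisfies generalized 2-efficiency:
$$\beta^{v_{[ij]}}(S\cup[ij])=\beta^v(S\cup i)+\beta^v(S\cup j).\tag{GE}$$
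Indeed, on the right the coalitions that separate $i$ from $j$ cancel, and all others appear twice.

For $a,b\in\Lambda$, let $v^{ab}(T)$ equal $1$ if $v(T)=a$ and $v(N\setminus T)=b$, and $0$ otherwise. The *paired index* is
$$P^v(S)=\Big(v(N),\ \big(\beta^{v^{ab}}(S)\big)_{a,b\in\Lambda}\Big).$$
It determines BII, since $\beta^v(S)=\sum_{a,b}a\,\beta^{v^{ab}}(S)$.

## 3 Axiomatic Characterization of Mergeable Explanations

An *explanation* $E$ assigns an object $E^v(S)$ to every game $v$, on any finite feature set, and every nonempty set $S$ of its features. The objects may belong to any set. We impose two axioms.

**Symmetry (S):** $E^{\pi v}(\pi S)=E^v(S)$ for every renaming (bijection) $\pi$ of the features, where $(\pi v)(T)=v(\pi^{-1}T)$.

**Merge Determinacy (MD):** for all $n>k\ge1$ there is a function $F_{n,k}$ such that
$$E^{v_{[ij]}}(S\cup[ij])=F_{n,k}\big(E^v(S\cup i),\,E^v(S\cup j)\big)$$
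whenever $v$ has $n$ features, $i\ne j$, and $S\subseteq N\setminus ij$ has size $k-1$.

By (S) we may give the merged feature the name $i$. We then say that $j$ is *merged into* $i$.

Proofs from (GE) solve linear equations to express a score through smaller games. An unknown rule may discard information, so that route is closed to us. We instead split features to obtain larger games with useful symmetries, and let (MD) carry the resulting equalities back down.

### 3.1 Explanations of Individual Features

We will need games whose values are not numbers. In this subsection, fix any set $\Gamma$ and two *end values* $\gamma_0,\gamma_1\in\Gamma$. A game is a map $v:2^N\to\Gamma$ with $v(\emptyset)=\gamma_0$ and $v(N)=\gamma_1$. This class is closed under merging. We assume that $E$ satisfies (S) and (MD) on it at the order under discussion. The first two lemmas hold at every order.

Call $i$ and $j$ *twins* in a game if exchanging them leaves the game unchanged.

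**Lemma 1.** *Let $i\in S$ and $j\notin S$ be twins in a game $V$ with $n$ features, and let $v$ result from merging $j$ into $i$. Then $E^v(S)=F_{n,|S|}(e,e)$, where $e=E^V(S)$.*

*Proof.* By (S), $E^V((S\setminus i)\cup j)=e$. Apply (MD). ∎

The *$S$-census* of $v$ counts, for each triple $(a,b,p)$, the coalitions $T$ with
$$v(T)=a,\qquad v(N\setminus T)=b,\qquad |S\setminus T|\equiv p\pmod 2.$$
Denote it by $C_v$, and let $C_v^*$ be the same table with the two parities exchanged. The *signed census* is $C_v-C_v^*$. By (1), it carries the same information as the numbers $\beta^{v^{ab}}(S)$.

**Lemma 2.** *Fix $k$. Suppose that $E^v(S)=E^w(S)$ whenever $|S|=k$ and $v,w$ have the same features and the same $S$-census. Then it suffices that they have the same features and the same signed $S$-census.*

*Proof.* Assume $C_v-C_v^*=C_w-C_w^*$. Choose $i\in S$ and a new feature $j$, and define
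$$V(T)=\begin{cases}v(T\setminus j)&\text{if $T$ contains both or neither of $i,j$,}\\ w(T\setminus j)&\text{otherwise.}\end{cases}$$
Define $W$ in the same way with $v$ and $w$ exchanged. Merging $j$ into $i$ turns $V$ into $v$ and $W$ into $w$.

A coalition and its complement fall in the same case of the definition. Hence both $V$ and $W$ have $S$-census $C_v+C_w$. Their censuses for the set $(S\setminus i)\cup j$ are $C_v+C_w^*$ and $C_w+C_v^*$, which are also equal. The merge rule therefore receives the same two inputs from $V$ and from $W$. ∎

We now specialize to $S=\{i\}$. The next lemma is the source of all nontrivial equalities in our proof.

**Lemma 3.** *Let $i,l,l'\in N$ be distinct. Suppose that for every $R\subseteq N\setminus\{i,l,l'\}$,*
$$v(R\cup i)=v(R\cup ll')\quad\text{and}\quad w(R\cup i)=w(R\cup ll'),$$
*and that $v$ and $w$ agree on all coalitions not of these two forms. Then $E^v(i)=E^w(i)$.*

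*Proof.* Add a feature $j$. We define a game $V$ separately for each $R$, which we omit from the notation. Write coalitions as bit strings, in the order $(i,l,l')$ for $v$ and $w$, and in the order $(i,j,l,l')$ for $V$. For bits $a,b,c$, put
$$V(aabc)=v(abc),\qquad V(abac)=w(abc).$$
These rules overlap on the strings $aaac$. They agree there because $v$ and $w$ can differ only at $100$ and $011$. For the four remaining strings, put
$$V(1000)=V(0001),\qquad V(0111)=V(1110),\qquad V(1001)=V(0110)=\gamma_0.$$

We claim that $V$ is invariant under reversing the string. There are six pairs of non-palindromes. Two are covered by the last display, and the others are
$$\begin{aligned}V(1100)&=v(100)=v(011)=V(0011),&\quad V(1010)&=w(100)=w(011)=V(0101),\\ V(1101)&=v(101)=w(101)=V(1011),&\quad V(0010)&=v(010)=w(010)=V(0100).\end{aligned}$$
Reversal sends $j$ to $l$, so $E^V(j)=E^V(l)$ by (S).

Merging $j$ into $i$ gives $v$. Merging $l$ into $i$ gives $w$, with $j$ in the role of $l$. The merge rule receives the same inputs in both cases. ∎

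**Example 1.** Take four features $i,l,l',r$. Let $v$ equal $1$ on $\{i\}$ and $\{l,l'\}$, let $w$ equal $1$ on $\{i,r\}$ and $\{l,l',r\}$, and let both vanish elsewhere. Lemma 3 applies. The Shapley value of $i$ is $1/6$ in $v$ and $-1/6$ in $w$. Thus no symmetric reports about two features can predict even the sign of their merged Shapley value.

To use these lemmas repeatedly, we change notation. Let $M=N\setminus i$. A game is the same thing as an *array*
$$A(Y)=\big(v(N\setminus Y),\,v(Y)\big)\in\Gamma^2,\qquad\emptyset\ne Y\subseteq M,$$
whose entries are unrestricted. Write $A\sim B$ if the corresponding games give $i$ the same explanation. For a symbol $\sigma=(a,b)$, let $\bar\sigma=(b,a)$. Call $\circ=(\gamma_0,\gamma_0)$ the *blank* symbol.

For nonempty $K\subseteq Y\subseteq M$, the *$K$-partner* of $Y$ is $(M\setminus Y)\cup K$. An array is *$K$-balanced* if, whenever a set containing $K$ carries $\sigma$, its $K$-partner carries $\bar\sigma$. In terms of the game, this says that $v(R\cup i)=v(R\cup K)$ for all $R\subseteq M\setminus K$. Lemmas 1 and 3 become two rules.

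- **Deletion.** If $A\sim B$ and both are $\{j\}$-balanced, then their restrictions to the subsets of $M\setminus j$ are equivalent.
- **Rewriting.** If $A$ and $B$ are $\{l,l'\}$-balanced and differ only on sets containing $\{l,l'\}$, then $A\sim B$.

An array that is blank on all sets containing $K$ is $K$-balanced.

**Lemma 4.** *Every rearrangement of the entries of an array is equivalent to that array.*

*Proof.* Call a permutation of the nonempty subsets of $M$ *safe* if it takes every array to an equivalent array. Safe permutations form a group.

Suppose that a permutation is safe for some $M'\supseteq M$ and maps subsets of $M$ to subsets of $M$. Then its restriction is safe for $M$. To see this, extend an array by blanks, permute it, and delete the added features one at a time.

For a permutation $\rho$ of $M$ that fixes $K$ pointwise, let $\langle K;\rho\rangle$ map $Y$ to $\rho(Y)$ if $K\subseteq Y$, and to $Y$ otherwise. By (S), $\langle\emptyset;\rho\rangle$ is safe. Each step below is proved for all $M$.

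*Step 1: $\langle c;(y\,y')\rangle$ is safe for distinct $c,y,y'$.* First suppose that $c,y,z\in M$ are distinct and that $A$ is blank on all sets containing $\{c,z\}$. Let $R$ range over the subsets of $M\setminus\{c,y,z\}$, and let $R^{\mathsf c}$ be its complement in that set. For each $R$, write
$$A(R\cup cy)\ \text{ at }\ R\cup cz,\qquad \overline{A(R\cup cy)}\ \text{ at }\ R^{\mathsf c}\cup cyz.$$
The new array is $\{c,z\}$-balanced, so it is equivalent to $A$ by rewriting. It is also $\{c,y\}$-balanced, so we may next blank all sets containing $\{c,y\}$. The result is $A$ permuted by $\langle c;(y\,z)\rangle$, and it is blank on all sets containing $\{c,y\}$.

Now take any array and extend it by blanks to a new feature $z$. Apply this operation with the transpositions $(y\,z)$, $(y'\,y)$ and $(z\,y')$, in that order. Each application creates the blanks that the next one needs. The combined effect is $\langle c;(y\,y')\rangle$. Finally, delete $z$.

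*Step 2: $\langle K;(y\,y')\rangle$ is safe for every $K$ avoiding $y,y'$.* We first show that $\langle K;\rho\rangle$ is safe for every 3-cycle $\rho$ outside $K$, by induction on $|K|$. Choose $c\in K$ and a transposition $\theta$ of two elements moved by $\rho$. The permutations $g=\langle K\setminus c;\rho\rangle$ and $h=\langle c;\theta\rangle$ are safe. On a set containing $K$, the product $g^{-1}hgh$ acts as
$$\rho^{-1}\theta\rho\theta=\rho^{-2}=\rho.$$
It fixes every other set, so it equals $\langle K;\rho\rangle$.

Now add two features $z,z'$. Since $(y\,y')(z\,z')$ is a product of 3-cycles on these four elements, $\langle K;(y\,y')(z\,z')\rangle$ is safe. Its restriction to the subsets of $M$ is $\langle K;(y\,y')\rangle$.

*Step 3: every size-preserving permutation is safe.* We show by downward induction on $t$ that all permutations of the sets of size $t$ are safe. The case $t=|M|$ is trivial.

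Let $|K|=t-1$. The map $\langle K;(y\,y')\rangle$ preserves sizes. Among sets of size at most $t$, it only exchanges $K\cup y$ with $K\cup y'$. Its action on larger sets can be undone by the induction hypothesis, so this single exchange is safe. Any two $t$-sets are linked by successive replacements of one element. Hence these exchanges generate all permutations of the $t$-sets.

*Step 4: exchanging a set $Y$ of size $t+1$ with a set $Z$ of size $t\ge1$ is safe.* Let $A(Y)=\sigma$ and $A(Z)=\tau$. Choose $l\in M$, add a feature $j$, and choose $X\subseteq M\cup j$ of size $t$ with $j\in X$ and $l\notin X$. The set
$$X'=(M\setminus X)\cup j$$
is both the $\{j\}$-partner of $X$ and the $\{j,l\}$-partner of $X\cup l$. These three sets are distinct because $|M|\ge2$.

Consider the following four arrays on $M\cup j$. Outside the displayed columns, they agree with $A$ on subsets of $M$ and are blank on sets containing $j$.

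| | $Y$ | $Z$ | $X$ | $X\cup l$ | $X'$ |
|---|---|---|---|---|---|
| $A_1$ | $\sigma$ | $\tau$ | $\sigma$ | $\circ$ | $\bar\sigma$ |
| $A_2$ | $\circ$ | $\tau$ | $\sigma$ | $\sigma$ | $\bar\sigma$ |
| $A_3$ | $\circ$ | $\tau$ | $\sigma$ | $\tau$ | $\bar\tau$ |
| $A_4$ | $\tau$ | $\sigma$ | $\tau$ | $\circ$ | $\bar\tau$ |

Step 3 gives $A_1\sim A_2$ and $A_3\sim A_4$. Rewriting at $\{j,l\}$ gives $A_2\sim A_3$. Both $A_1$ and $A_4$ are $\{j\}$-balanced, so deleting $j$ proves the claim.

The permutations of Steps 3 and 4 generate all permutations of the nonempty subsets of $M$. ∎

**Proposition 5.** *Two games with the same features, end values and signed $\{i\}$-census give $i$ the same explanation.*

*Proof.* Games with the same end values and $\{i\}$-census have arrays that are rearrangements of each other. Apply Lemma 4 and then Lemma 2. ∎

### 3.2 Characterization Result

We return to $\Lambda$-games and to interactions of any order.

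**Theorem 1.** *The paired index satisfies (S) and (MD). Conversely, if $E$ satisfies (S) and (MD) on all $\Lambda$-games, then there are functions $\Phi_{n,k}$ such that*
$$E^v(S)=\Phi_{n,|S|}\big(P^v(S)\big)$$
*for every $\Lambda$-game $v$ with $n$ features and every nonempty $S$.*

*Proof.* The paired index is clearly symmetric. Merging preserves $v(N)$, and $(v_{[ij]})^{ab}=(v^{ab})_{[ij]}$. So (MD) follows by applying (GE) in each coordinate.

For the converse, fix $k=|S|$ and the value of $v(N)$. By (S) and Lemma 2, it suffices to show that $n$ and the $S$-census determine $E^v(S)$.

*Making room.* Choose $i\in S$ and add a twin $j$ of $i$. Coalitions that separate $i$ from $j$ receive the value $0$, and any other coalition $T$ receives $v(T\setminus j)$. Do this $k+2$ times. By Lemma 1, it suffices to determine the explanation of $S$ in the enlarged game.

From now on, $v$ and $N$ refer to the enlarged game, and $n$ is still the original number of features. The set $M=N\setminus S$ has $n+2$ elements. At most $2^{n-1}$ complementary pairs of coalitions carry values other than the blank $(0,0)$. These pairs have the same values, and the same intersections with $S$, as in the original game.

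*Cells.* Fix $z\in M$. For each $Y\subseteq M\setminus z$, define a *cell*
$$c_Y(U)=\big(v(U\cup Y),\ v(N\setminus(U\cup Y))\big),\qquad U\subseteq S.$$
The $2^{n+1}$ cells list each value of $v$ exactly once. The entry $c_\emptyset(\emptyset)=(0,v(N))$ will never change. Call the cells with $Y\neq\emptyset$ *ordinary*. An *atom* is an ordinary cell with exactly one non-blank entry.

For $i\in S$, the *upper* and *lower $i$-faces* of a cell $c$ are the maps $U\mapsto c(U\cup i)$ and $U\mapsto c(U)$ on the subsets of $S\setminus i$.

*Moves.* For any $i\in S$, regard $v$ as a game on $M\cup i$ whose values are tables:
$$v'(T)=\big(v(U\cup T)\big)_{U\subseteq S\setminus i}.$$
Every table-valued game with the same end values as $v'$ comes from a $\Lambda$-game in this way. Explain a feature $h$ of such a game by the explanation of $(S\setminus i)\cup h$ in the corresponding $\Lambda$-game. This explanation satisfies (S) and (MD) at order one. By Proposition 5, any change that preserves the end values and the signed $\{i\}$-census of $v'$ preserves $E^v(S)$.

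Let $Q(T)=\big(v'(T),v'((M\cup i)\setminus T)\big)$. The pairs $Q(Y\cup i)$ and $Q(Y)$ encode the upper and lower $i$-faces of $c_Y$, through one bijection that is the same for all faces. The coalitions containing $z$ are the complements of these coalitions, and contribute the reversed pairs with opposite signs. So the signed census of $v'$ is determined by the formal sum
$$\sum_{Y\subseteq M\setminus z}\big([\text{upper $i$-face of }c_Y]-[\text{lower $i$-face of }c_Y]\big).\tag{2}$$
The end values of $v'$ are encoded by the lower $i$-face of $c_\emptyset$. We conclude that each of the following moves preserves $E^v(S)$.

1. Exchange the upper $i$-faces of any two cells.
2. Exchange two ordinary cells.
3. Turn two blank ordinary cells into atoms carrying the same symbol at $U$ and at $U\cup i$, where $i\notin U$, or do the reverse.
4. Replace an ordinary cell $c_Y$ by $U\mapsto\overline{c_Y(S\setminus U)}$.

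The first three moves preserve (2) and the lower $i$-face of $c_\emptyset$. The fourth exchanges $v(U\cup Y)$ with $v(U\cup(M\setminus Y))$ for all $U\subseteq S$. It therefore exchanges $Q(Y\cup i)$ with $Q((M\setminus Y)\cup i)$, and $Q(Y)$ with $Q(M\setminus Y)$. This preserves the census of $v'$, and it preserves the end values because $\emptyset\ne Y\ne M$.

*Normal form.* If $c_\emptyset$ has a non-blank entry at some $U\ne\emptyset$, choose $i\in U$ and apply move 1 with a blank ordinary cell. If an ordinary cell has two non-blank entries, do the same with a coordinate $i$ in which their positions differ. Each step increases the number of non-blank ordinary cells, and this number never exceeds $2^{n-1}$. There are $2^{n+1}-1$ ordinary cells, so at least two remain blank throughout. When the process stops, every non-blank entry other than $c_\emptyset(\emptyset)$ forms its own atom, with its original symbol and position.

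An atom can be moved from $U$ to $U\triangle\{i,i'\}$. By move 3, create atoms with its symbol at $U\triangle i$ and $U\triangle\{i,i'\}$, and then erase the atoms at $U$ and $U\triangle i$. Together with move 2, this shows that an atom matters only through its symbol $\sigma$ and the parity $p$ of $|S\setminus U|$. Move 4 further identifies the type $(\sigma,p)$ with $(\bar\sigma,p+k)$.

These are exactly the two census entries contributed by the complementary pair from which the atom came. Hence the original census and $v(N)$ determine the number of atoms of each type, and so they determine $E^v(S)$. ∎

The proof uses few additional features. Proposition 5 uses six: one in Lemma 3, four in Lemma 4, and one in Lemma 2. The conclusion of Theorem 1 for $n$ features and order $k$ therefore requires the axioms only up to $n+k+9$ features.

**Corollary 1.** *Let $E$ satisfy (S) and (MD) on all $\{0,1\}$-games. If $|S|$ is odd, then $E^v(S)$ is a function of $n$, $|S|$, $v(N)$ and $\beta^v(S)$. If $|S|$ is even, then it is a function of these and of the BII of $S$ in the game $v^{11}(T)=v(T)\,v(N\setminus T)$.*

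*Proof.* Put $u(T)=v(N\setminus T)$. Then
$$v^{10}=v-v^{11},\qquad v^{01}=u-v^{11},\qquad v^{00}=1-v-u+v^{11}.$$
By (1), constants have BII zero and $\beta^u(S)=(-1)^{|S|}\beta^v(S)$. The game $v^{11}$ is invariant under complementation, so the same identity shows that its BII vanishes at odd orders. Apply Theorem 1. ∎

**Example 2.** The additional index cannot be omitted. Let $N=\{1,2,3\}$ and $S=\{1,2\}$. Let $v$ equal $1$ exactly on $\{1\}$ and $\{2,3\}$, and let $w$ equal $1$ exactly on $\{1\}$ and $\{2\}$. Both games have prediction $0$ and BII $-1$ at $S$. However, $\beta^{v^{11}}(S)=-1$ and $\beta^{w^{11}}(S)=0$.

### 3.3 Adding Monotonicity

Besides (S) and (GE), Patel et al. impose two axioms on a real-valued explanation.

**Monotonicity (M):** if $m_S(T,v)\ge m_S(T,w)$ for all $T\subseteq N\setminus S$, then $E^v(S)\ge E^w(S)$. The conclusion is strict if one of the assumed inequalities is strict.

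**Limit Condition (L):** $E^v(N)=m_N(\emptyset,v)$.

Monotonicity removes all the additional information in the paired index. In this case there is a short direct argument.

**Theorem 2.** *A real-valued explanation on all real games satisfies (S), (MD) and (M) if and only if*
$$E^v(S)=g_{n,|S|}\big(\beta^v(S)\big)$$
*for strictly increasing functions $g_{n,k}$. If it also satisfies (L), and adding a feature that the model ignores leaves existing scores unchanged, then it is BII.*

*Proof.* An explanation of this form satisfies (S) and (M). It satisfies (MD) by (GE), because each $g_{n,k}$ is injective.

Conversely, let $M=N\setminus S$. By (M), the score of $S$ depends only on its *profile* $p(Y)=m_S(Y,v)$, $Y\subseteq M$.

We claim that summing out a feature preserves equality of scores. Let $r$ be any real function on the subsets of $M\cup j$. Choose $i\in S$ and write $S'=S\setminus i$. For $Y\subseteq M$, put
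$$V(S'\cup Y\cup i)=V(S'\cup Y\cup j)=r(Y),\qquad V(S'\cup Y\cup ij)=r(Y)+r(Y\cup j),$$
and let $V$ vanish elsewhere. The profile of $S$ in $V$ is $r$, and $i,j$ are twins. After merging them, the profile is $Y\mapsto r(Y)+r(Y\cup j)$. The claim follows from Lemma 1.

Now let $p$ and $q$ be profiles on $M$ with the same total $s$. Take a disjoint copy $M'$ of $M$, regard $q$ as a function on the subsets of $M'$, and define
$$r(Y\cup Y')=p(Y)\,\mathbf 1[Y'=\emptyset]+q(Y')\,\mathbf 1[Y=\emptyset]-s\,\mathbf 1[Y=Y'=\emptyset].$$
Summing out $M'$ gives $p$. Exchanging $M$ with $M'$ does not change the score, by (S), and summing out $M'$ after this exchange gives $q$. So $p$ and $q$ have the same score. By (1), the score is a function $g_{n,k}$ of $\beta^v(S)$. Applying (M) to constant profiles shows that $g_{n,k}$ is strictly increasing.

Finally, (L) makes $g_{k,k}$ the identity. Adding an ignored feature does not change BII, so the last hypothesis gives $g_{n+1,k}=g_{n,k}$. ∎

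For the additive rule, a game with twins gives $2g_{n+1,k}(a)=g_{n,k}(2a)$. With (L), this recovers the theorem of Patel et al. for explanations defined on all finite feature sets. Addition therefore serves only to fix the scale. The ranking of the interactions of each order is already forced by the existence of a merge rule.

## 4 Simultaneous Merges and BII

Two parsings of a text usually differ in more than one place. A word may be cut into three tokens, or two different words may each be cut in two. The second situation occurs in Example 1 of Patel et al., where both "isn't" and "absolutely" are split. Axiom (GE) does not cover it, since (GE) says nothing about the score of one feature when two others merge. We now show that no choice of output or rule repairs this.

**Theorem 3.** *Let $E$ satisfy (S) and (MD) on all $\Lambda$-games. Let $v,w$ be any two $\Lambda$-games on $N$ with $v(N)=w(N)$, and let $i,l\in N$, possibly equal. There are $\Lambda$-games $V,W$ on $N\cup jj'$ with the following properties.*

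1. *Merging $j$ into $i$ and $j'$ into $l$ turns $V$ into $v$ and $W$ into $w$.*
2. *$E^V(R)=E^W(R)$ for every nonempty $R$ that does not contain both $j$ and $j'$.*

*Consequently, if the explanation of a set $S\subseteq N$ after the two merges can always be computed from the entries in (2), then it depends only on the prediction.*

*Proof.* Call $T\subseteq N\cup jj'$ *even* if $|T\cap\{i,j\}|+|T\cap\{l,j'\}|$ is even. Put
$$\big(V(T),W(T)\big)=\begin{cases}\big(v(T\cap N),\,w(T\cap N)\big)&\text{if $T$ is even,}\\ \big(w(T\cap N),\,v(T\cap N)\big)&\text{otherwise.}\end{cases}$$
Every coalition that survives both merges is even, which proves the first property. In particular, $V$ and $W$ have the same prediction.

Complementation preserves evenness. Hence, for all $a,b$,
$$V^{ab}(T)-W^{ab}(T)=\pm\big(v^{ab}-w^{ab}\big)(T\cap N),$$
with the plus sign exactly when $T$ is even. This difference changes sign when $j$ is added or removed. If $j\notin R$, the terms for $T$ and $T\triangle j$ therefore cancel in formula (1), and $\beta^{V^{ab}}(R)=\beta^{W^{ab}}(R)$. The same holds if $j'\notin R$. Thus $P^V(R)=P^W(R)$, and Theorem 1 gives the second property.

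A rule that reads only these entries must return the same answer for $v$ and $w$. ∎

The entries in the second property include the explanations of all individual features. They also include the interactions of each of $i,j,l,j'$ with any set of unmerged features. So the theorem rules out the analogues of (MD) both for three-way merges ($i=l$) and for two disjoint pairs ($i\ne l$).

## 5 Discussion and Future Work

The case for BII depends less on its particular axioms than one might think. A designer who wants a symmetric explanation that can be updated after a merge can report at most the paired index. For a feature of a binary classifier, that is its Banzhaf value and the prediction. The guarantee obtained in return covers one merge, and Theorem 3 shows that it cannot be extended to two.

Three questions remain open. We do not know the smallest number of additional features needed in Theorem 1. We do not know whether Theorem 4 below extends to higher-order interactions of monotone classifiers. Finally, Example 4 shows that Theorem 1 fails if the merge rule may read all explanations of the same order, but that example is not a monotone index. Theorem 2 may survive this relaxation.

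## References

J. Aczél. 1966. *Lectures on Functional Equations and Their Applications.* Academic Press.

J. F. Banzhaf III. 1965. Weighted voting doesn't work: A mathematical analysis. *Rutgers Law Review* 19.

D. A. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences* 38.

B. Bilodeau, N. Jaques, P. W. Koh, and B. Kim. 2022. Impossibility theorems for feature attribution. arXiv:2212.11870.

A. Casajus. 2011. Marginality, differential marginality, and the Banzhaf value. *Theory and Decision* 71.

A. Casajus. 2012. Amalgamating players, symmetry, and the Banzhaf value. *International Journal of Game Theory* 41.

E. Fredkin and T. Toffoli. 1982. Conservative logic. *International Journal of Theoretical Physics* 21.

M. Grabisch and M. Roubens. 1999. An axiomatic approach to the concept of interaction among players in cooperative games. *International Journal of Game Theory* 28.

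E. Lehrer. 1988. An axiomatization of the Banzhaf value. *International Journal of Game Theory* 17.

J.-L. Marichal and P. Mathonet. 2010. Weighted Banzhaf power and interaction indexes through weighted approximations of games. arXiv:1001.3052.

A. S. Nowak. 1997. On an axiomatization of the Banzhaf value without the additivity axiom. *International Journal of Game Theory* 26.

N. Patel, M. Strobel, and Y. Zick. 2020. High dimensional model explanations: An axiomatic approach. arXiv:2006.08969.

J. Rymarski, A. Rempała, B. Sobieski, and P. Biecek. 2026. Explaining BiomedCLIP with weighted Banzhaf interactions supported by tree-gram parsing. arXiv:2607.23368.

C.-P. Tsai, C.-K. Yeh, and P. Ravikumar. 2023. Faith-Shap: The faithful Shapley interaction index. *Journal of Machine Learning Research* 24. arXiv:2203.00870.

H. P. Young. 1985. Monotonic solutions of cooperative games. *International Journal of Game Theory* 14.

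## A Monotone Classifiers

The proofs above pass through non-monotone games. Here we impose the axioms only on monotone $\{0,1\}$-games. A *swing* of $i$ is a set $Y\subseteq N\setminus i$ with $v(Y)=0$ and $v(Y\cup i)=1$. The number of swings is $2^{n-1}\beta^v(i)$.

**Theorem 4.** *Let $E$ satisfy (S) and (MD) at order one on monotone $\{0,1\}$-games. Suppose that, for each $N$ and $i$, the explanation $E^v(i)$ depends only on the family of swings of $i$. Then it is a function of $n$ and $\beta^v(i)$.*

*Proof.* Let $\mathcal C$ be the family of swings of $i$, and let $\mathcal D\subseteq\mathcal C$ be closed under taking subsets within $\mathcal C$. Add a feature $j$ and put, for $Y\subseteq N\setminus i$,
$$V(Y)=v(Y),\qquad V(Y\cup i)=V(Y\cup j)=u(Y),\qquad V(Y\cup ij)=v(Y\cup i),$$
where $u(Y)=v(Y\cup i)\,\mathbf 1[Y\notin\mathcal D]$.

We have $v(Y)\le u(Y)\le v(Y\cup i)$. Suppose that $Y\subseteq Y'$ with $u(Y)=1$ and $u(Y')=0$. Then $Y'\in\mathcal D$, so $v(Y)=0$ and $Y\in\mathcal C$. This forces $Y\in\mathcal D$, a contradiction. Hence $V$ is monotone.

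The features $i,j$ are twins in $V$, and merging them gives $v$. The swings of $i$ in $V$ arise from $\mathcal C$ by adding $j$ to the members of $\mathcal D$. Call this operation *tagging* $\mathcal D$ with $j$.

Take two games on $n$ features in which $i$ has equally many swings. Rename their other features to be disjoint. In each game, tag all swings of size less than $n-1$ with a new feature, and do this $n-1$ times. We obtain equally large families $\mathcal C_1,\mathcal C_2$ of $(n-1)$-sets, on disjoint ground sets $M_1,M_2$ of size $2(n-1)$. Choose a bijection $b:\mathcal C_1\to\mathcal C_2$.

Any subfamily of an antichain may be tagged, and the result is again an antichain. In the first game, for each $z\in M_2$ in turn, tag with $z$ the swings descended from those $Y$ with $z\in b(Y)$. In the second game, do the same with $M_1$ and $b^{-1}$. The two resulting games have the same features and the same swing family $\{Y\cup b(Y):Y\in\mathcal C_1\}$, so they give $i$ the same explanation.

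Each game was tagged $3(n-1)$ times. The identity in Lemma 1 involves only a game and its reduction, so it holds in this domain. Applying it $3(n-1)$ times shows that the original games give $i$ the same explanation. ∎

## B Additional Examples

Symmetry cannot be dropped from Theorem 1, since the explanation $E^v(S)=(v,S)$ satisfies (MD). The next two examples show that the merge rule cannot be given one more input.

**Example 3 (the rule also reads the joint interaction).** For $0<p<1$, consider the weighted index of Marichal and Mathonet [2010],
$$I_p^v(S)=\sum_{T\subseteq N\setminus S}p^{|T|}(1-p)^{n-|S|-|T|}\,m_S(T,v).$$
It satisfies (S), (M) and (L), and
$$I_p^{v_{[ij]}}(S\cup[ij])=I_p^v(S\cup i)+I_p^v(S\cup j)+(1-2p)\,I_p^v(S\cup ij).$$
To check this, fix $T\subseteq N\setminus(S\cup ij)$ and let $a,b,c$ be the values of $m_{S\cup i}$, $m_{S\cup j}$ and $m_{S\cup ij}$ at $T$. Up to a common weight, the four indices receive the contributions $a+b+c$, $a+pc$, $b+pc$ and $c$.

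For $p\ne1/2$, this index is not a function of BII and the prediction. The two-feature AND and OR games have equal Banzhaf values, but their weighted values are $p$ and $1-p$.

**Example 4 (the rule also reads the total).** Let $s_t$ be the sum of $v(T)$ over coalitions of size $t$, and let $s_t(i)$ be the part of this sum with $i\in T$. Explain $i$ by $v(N)$ and the numbers
$$e_t(i)=s_{t-1}(i)+s_t(i)-s_t,\qquad 1\le t\le n-1.$$
The totals $\sum_ie_t(i)=(t-1)s_{t-1}-(n-t)s_t$ determine $s_1,\dots,s_{n-1}$ in turn. The explanation of $i$ then determines every $s_t(i)$. In the reduced game,
$$e_t([ij])=s_t(i)+s_t(j)-s_t,$$
where the right side refers to the original game. Thus the explanation of $[ij]$ is determined by those of $i$ and $j$ together with the totals.

This symmetric explanation is not of the form in Corollary 1. With three features, the games equal to $1$ only on $\{2\}$ and only on $\{2,3\}$ have the same prediction and give feature $1$ the same Banzhaf value. However, $e_1(1)$ is $-1$ in the first and $0$ in the second.

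**Example 5 (only monotone classifiers are explained).** Report $\beta^v(i)$ if it is positive, and otherwise report the whole game up to renaming. On monotone $\{0,1\}$-games this satisfies (S) and (MD). If either of two features has positive value, use (GE). Otherwise the model ignores both, and merging them just removes one ignored feature. This explanation is not a function of the paired index, so Theorem 4 needs its hypothesis on swings.
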